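# Correlated Codewords on the Cognitive Radio Channel: A Converse for All Finite-Distance i.i.d. Codes with Covering-Rate Bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hodtani proposed to enlarge the rate regions of the cognitive radio channel (CRC) and the interference channel (IC) by correlating auxiliary codewords and binning them. We study this idea for two-user discrete memoryless channels. The codebook has a fixed finite alphabet, its columns are i.i.d. in time, and its bins have the rate prescribed by the covering lemma. The dependence among codewords, the selection inside a bin and the decoders are arbitrary. Suppose that the expected normalized Hamming distance between two codewords takes boundedly many values. We prove that such codes achieve exactly the Rini–Tuninetti–Devroye (RTD) region of the CRC, the Han–Kobayashi (HK) region of the IC and Marton's private-message region of the broadcast channel, with exponential strong converses. No layering or algebraic structure is assumed. The distance condition cannot be dropped: on an explicit family of channels, codes with i.i.d. columns and no binning or cognition exceed the RTD sum rate by arbitrarily many bits.

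## I. INTRODUCTION

The CRC is an IC in which the second sender also knows the first message [5]. Its inner bounds combine HK rate splitting [3] with the binning of Gel'fand and Pinsker [8] and of Marton [7]. Hodtani [1] sought a larger region by allowing a general joint distribution of the auxiliary variables. He reports in [2] that a referee of [3] had already suggested correlating them.

Behind this proposal is a general question: can some other dependence among the codewords of a single-letter random code beat the known regions? One may add layers, bin in another order, use linear codes (which help with three users [11]), or invent something new. Comparing schemes one at a time cannot settle the question.

These constructions share a feature. Two codewords can be related in only finitely many ways, which is why an error analysis lists finitely many kinds of error event. We keep only one consequence of this feature: the expected distance between two codewords takes finitely many values. For codes over a fixed alphabet with i.i.d. columns and covering-rate bins, we prove the following.

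1. Finite-distance codes achieve exactly the RTD region of the CRC, for which we give a six-inequality description (Theorems 3 and 4).
2. On the IC they achieve exactly the HK region (Theorem 5).
3. Without the distance condition both converses fail, by an unbounded margin (Theorem 6).

These are converses for a class of code ensembles. They are not outer bounds on capacity.

The difficulty is that the code comes with no auxiliary variables, so the proof must construct them. We show that, in a finite-distance code, whatever a receiver can predict about the next letter is carried by a part of the codeword index that it knows almost exactly. A second argument produces the common auxiliary variables, even when the parts known to the two receivers have no common function.

Section II defines the codes and Section III recalls earlier results. Sections IV and V give the theorems and their corollaries. The proofs are in the appendices.

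## II. DEFINITIONS

Alphabets are finite, logarithms are binary, and bold letters denote $n$-sequences. The channel $p(y_1y_2|x_1x_2)$ is memoryless. Receiver $RX_j$ wants the message $M_j$ of sender $TX_j$. In the CRC, $TX_2$ also knows $M_1$.

**i.i.d. schemes**

Fix an alphabet $\mathcal V$, a generation law $q$, a target law $p$ with $D(p\|q)<\infty$, and maps $x_j:\mathcal V\to\mathcal X_j$. A letter of $\mathcal V$ stands for the whole tuple of auxiliary letters. An *i.i.d. scheme* specifies the following for infinitely many $n$.

1. *Bins.* The messages are independent and uniform, with $2^{nR_j+o(n)}$ values. An index set $\Omega$ is split into bins, one for each message pair. Each bin has at most $2^{nD(p\|q)+o(n)}$ indices.
2. *Codebook.* A *column* is a random function $F:\Omega\to\mathcal V$. Its law $\nu$ is arbitrary, subject to $F(\ell)\sim q$ for every $\ell$. The codebook $\mathbf C=(F_1,\dots,F_n)$ consists of independent columns, and $\mathbf v(\ell)=(F_1(\ell),\dots,F_n(\ell))$.
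3. *Encoding.* $TX_1$ sends any function $\mathbf X_1$ of $(M_1,\mathbf C)$. By any rule, $TX_2$ selects an index $L=L(M_1,M_2,\mathbf C)$ in the bin of $(M_1,M_2)$. It sends $x_2(\mathbf v(L))$, computed letter by letter.
4. *Decoding.* $RX_j$ applies any function to $(\mathbf Y_j,\mathbf C)$.

The scheme *succeeds* if both messages are decoded correctly, $\mathbf X_1=x_1(\mathbf v(L))$, and the type of $\mathbf v(L)$ is within $\varepsilon_n$ of $p$. Here $\varepsilon_n\to0$ is any sequence. The scheme *achieves* $(R_1,R_2)$ if its success probability tends to one.

The bin rate $D(p\|q)$ is the one that covering lemmas require; compare the binning conditions in [1, Appendix A] and the ensembles in [10]. Some limit is necessary, because an arbitrary encoder with huge bins could select any code.

**Finite-distance schemes**

The expected normalized Hamming distance between two codewords is
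$$d(\ell,\ell')=\Pr\{F(\ell)\ne F(\ell')\}.\tag{1}$$
An i.i.d. scheme is *finite-distance* if these numbers all lie, uniformly, within $o(1)$ of a set of at most $s$ elements, where $s$ does not depend on $n$. Examples are:

- Superposition and binning with any fixed number of layers. Here (1) depends only on which components of the two indices agree.
- A column uniform on a subgroup of $\mathcal V^\Omega$ containing the constants, where $\mathcal V$ is an abelian group. Here $F(\ell)-F(\ell')$ is uniform on a subgroup of $\mathcal V$. This covers dithered linear, nested coset and polynomial codes.
- The signs of any centered unit-variance Gaussian process with boundedly many correlation values.
- Tuples of independent columns of these kinds, since agreement probabilities multiply.

**IC schemes**

An i.i.d. scheme is an *IC scheme* if $\ell=(\ell_1,\ell_2)$ ranges over a product set, $F(\ell)=(F^1(\ell_1),F^2(\ell_2))$, and $x_j$ depends only on the $j$th component. Sender $j$ selects $L_j$ from $(M_j,\mathbf C)$ in a bin of size at most $2^{nD_j+o(n)}$, where $D_j$ is the divergence between the $j$th marginals of $p$ and $q$.

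We require $D_1+D_2=D(p\|q)$. This holds in the usual setting, where under both laws the components are independent given a shared time-sharing letter of fixed distribution. The two codebooks may be dependent, for example through a common generator matrix.

**Nested auxiliaries**

We call $(W_1,W_2,U_1,U_2)$ *nested* if $W_2$ determines $W_1$, each $U_j$ determines $W_2$, and $U_1$ determines $X_1$. Their joint law with $(X_1,X_2)$ is otherwise arbitrary, and the outputs are produced from the inputs by the channel.

## III. RELATED WORKS

**For the IC**

**Theorem 1** ([3], [4]). The HK region $\mathcal R_{HK}$ is the closure of the set of nonnegative pairs that satisfy, for some $p(q)p(w_1x_1|q)p(w_2x_2|q)$ and both orders of $\{j,k\}=\{1,2\}$,
$$R_j\le d_j,\quad R_1+R_2\le a_j+g_k,\quad R_1+R_2\le e_1+e_2,\quad 2R_j+R_k\le a_j+g_j+e_k,\tag{2}$$
where
$$a_j=I(X_j;Y_j|W_1W_2Q),\qquad d_j=I(X_j;Y_j|W_kQ),$$
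$$e_j=I(X_jW_k;Y_j|W_jQ),\qquad g_j=I(X_jW_k;Y_j|Q).$$
It is achieved by superposition coding.

The closest earlier converses concern specified ensembles. Bandemer, El Gamal and Kim [9] found the maximum-likelihood region of superposition codes without binning. Sen, Lim and Kim [10] treated the computation of a matched linear combination with nested coset codes, and Marton coding with two codebooks. Particular binning schemes for the IC were shown to return the HK region in [15], [16].

**For the CRC**

**Theorem 2** ([6, Theorem V.1], with the users renumbered). For nested auxiliaries put
$$\beta=I(W_2;X_1|W_1),\qquad \iota=I(U_2;X_1|W_2),\qquad \mu=I(U_1;U_2|W_2).$$
The pair $R_1=T_1+S_{1a}+S_{1b}$, $R_2=T_2+S_2$ is achievable if these rates and $S_1',S_2'$ are nonnegative and, with $s_1=S_{1b}+S_1'$ and $s_2=S_2+S_2'$,
$$\begin{aligned}
S_2'&\ge\iota &&(3\text{-}1)\\
S_1'+S_2'&\ge\mu &&(3\text{-}2)\\
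T_1+S_{1a}+T_2+s_1&\le I(U_1;Y_1) &&(3\text{-}3)\\
S_{1a}+T_2+s_1&\le I(U_1;Y_1|W_1) &&(3\text{-}4)\\
S_{1a}+s_1&\le I(U_1;Y_1|W_2)+\beta &&(3\text{-}5)\\
T_2+s_1&\le I(U_1;Y_1|W_1X_1) &&(3\text{-}6)\\
s_1&\le I(U_1;Y_1|W_2X_1) &&(3\text{-}7)\\
T_1+T_2+s_2&\le I(U_2;Y_2)-\beta &&(3\text{-}8)\\
T_2+s_2&\le I(U_2;Y_2|W_1)-\beta &&(3\text{-}9)\\
s_2&\le I(U_2;Y_2|W_2). &&(3\text{-}10)
\end{aligned}$$

We write $\mathcal R_{RTD}$ for the closure of this set. It was shown in [6] to contain the earlier inner bounds.

Coding over two-letter blocks can beat the HK region [12] and Marton's region [13]. The broadcast formula of [14] passes a state from each letter to the next. None of these constructions has i.i.d. columns.

**For the method**

We use the change of measure of [17] and the energy increment of [18]. Lemma 2 adapts the use of alternating projections on sets with finitely many inner products, which we take from the model theory of Hilbert spaces [19]. The products of observations in Lemma 4 resemble the products of dual functions in [20].

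## IV. MAIN RESULTS

**The region for the CRC**

For nested auxiliaries put $\gamma=I(U_2;Y_2|W_2)-I(U_1;U_2|W_2)$. Let $\mathcal R$ be the closure of the set of nonnegative pairs that satisfy, for some finite nested auxiliaries,
$$\begin{aligned}
R_1&\le I(U_1;Y_1) &&(4\text{-}1)\\
R_2&\le I(U_2;Y_2|W_1)-I(U_2;X_1|W_1) &&(4\text{-}2)\\
R_2&\le I(U_1;Y_1|W_1X_1)+\gamma &&(4\text{-}3)\\
R_1+R_2&\le I(U_1;Y_1)+\gamma &&(4\text{-}4)\\
R_1+R_2&\le I(U_1;Y_1|W_2)+I(W_2;Y_2)+\gamma &&(4\text{-}5)\\
R_1+2R_2&\le I(U_1;Y_1|W_1)+I(U_2;Y_2)-I(U_2;X_1|W_1)+\gamma. &&(4\text{-}6)
\end{aligned}$$

**Theorem 3.** If a finite-distance scheme has $(R_1,R_2)\notin\mathcal R$, then its success probability is at most $2^{-cn}$ for some $c>0$ and all large $n$.

**Proof.** See Appendices A and B.

**Theorem 4.** $\mathcal R=\mathcal R_{RTD}$, and this region is the closure of the set of pairs achieved by finite-distance schemes.

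**Proof.** See Appendix C.

**The region for the IC**

**Theorem 5.** The closure of the set of pairs achieved by finite-distance IC schemes is $\mathcal R_{HK}$. Outside $\mathcal R_{HK}$, the success probability of every such scheme decays exponentially.

**Proof.** See Appendix D.

**Unboundedly many distances**

**Theorem 6.** For every $\Delta>0$ there are a channel and an i.i.d. IC scheme, with one index per bin, whose achieved sum rate exceeds that of every point of $\mathcal R_{RTD}$, and hence of $\mathcal R_{HK}$, by more than $\Delta$.

**Proof.** See Appendix E.

**Interpretation of the theorems**

Correlation among codewords can add rate, as [1] hoped. Within i.i.d. schemes, however, a gain requires unboundedly many degrees of correlation. A more general joint law on finitely many auxiliary codebooks still gives only finitely many.

**Remark.** By Markov's inequality, outside these regions all but an exponentially small fraction of the codebooks of a finite-distance scheme have exponentially small success probability.

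## V. COROLLARIES OF THE THEOREMS

**Corollary 1.** On a broadcast channel with two private messages, finite-distance schemes achieve exactly Marton's region.

Indeed, let $X_1$ be constant. Then (4-1), (4-2), (4-4) and (4-5) imply Marton's inequalities. Conversely, Marton's inequalities imply (4) with $W_1$ constant.

**Corollary 2.** No fixed combination of superposition layers and dithered linear or abelian group codes, over a fixed alphabet and with covering-rate bins, improves the RTD, HK or Marton region under any decoder. On the channels of [12] and [13], finite-distance schemes (IC schemes for [12]) do not reach the capacity region.

**Corollary 3.** The scheme of [1, Appendix A], with its binning conditions asymptotically tight, achieves no point outside $\mathcal R_{RTD}$.

The region stated in [1, Theorem 3] is in fact not achievable in general. Let $Y_1=Y_2=X_2$ be binary. In the notation of [1], take $Q,U_1,U_2$ constant, $W_1$ and $X_2$ independent fair bits, and $W_2=(W_1,X_2)$. All fourteen bounds then equal 1. They admit $S_1=S_2=1$, although the sum capacity is 1.

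## VI. CONCLUSION

For codes with i.i.d. columns and covering-rate bins, one condition on pairwise distances forces the RTD, HK and Marton regions. Without that condition, the first two can be exceeded by any amount. We have not treated bins above the covering rate or alphabets that grow with the block length.

## APPENDIX A

**Four lemmas**

Consider a finite-distance scheme whose success probability is $2^{-o(n)}$ along a subsequence. We pass to further subsequences freely. Thus bounded quantities converge, and the numbers $1-d(\ell,\ell')$ lie within $o(1)$ of a fixed set $\Sigma$ of at most $s$ elements. We write $\bar H$ and $\bar I$ for the limits of $H/n$ and $I/n$.

**A.1. Change of measure**

Some joint type $p_n$ of $(\mathbf v(L),\mathbf Y_1,\mathbf Y_2)$ occurs together with success with probability $2^{-o(n)}$. This forces $p_n\to p(v)p(y_1y_2|x_1(v)x_2(v))$, which we also call $p$.

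*From now on we condition on this event.* Decoding is then exact. Probabilities grow by a factor of at most $2^{o(n)}$, so
$$D(P_{\mathbf C}\|\nu^n)=o(n),\qquad \bar H(M_1M_2|\mathbf C)=R_1+R_2,\qquad \bar H(M_j|\mathbf C)=R_j.\tag{5}$$

Let $Y$ stand for $Y_1$, $Y_2$, $X_1$ or a constant. Put
$$w(v,y)=p(v,y)/q(v),\qquad \kappa_Y=H(Y)-\bar H(\mathbf Y|\mathbf C)\ge0.$$
Define $w_n$ in the same way from $p_n$. Then $\nu_\ell(f,y)=\nu(f)w_n(f(\ell),y)$ is a probability law.

For sequences of type $p_n$, the empirical conditional law maximizes the likelihood, so
$$\prod_t w_n(v_t,y_t)\ge2^{nD(p\|q)-o(n)}\prod_tp(y_t|v_t).$$
The bound on the bins therefore gives $P(\ell,\mathbf c,\mathbf y)\le2^{o(n)}|\Omega|^{-1}\nu_\ell^n(\mathbf c,\mathbf y)$. Hence
$$\mathbb E\,D(P_{\mathbf{CY}|L}\|\nu_L^n)=o(n).\tag{6}$$

**A.2. Features and tags**

A *feature* is a random real or vector function of the column value $f$, given for each $n$ and uniformly bounded. Put $\langle g,h\rangle=\sum_f\nu(f)\,g(f)\cdot h(f)$.

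The basic feature is $\Phi$, where $\Phi(f)$ is the unit vector of $\mathbb R^{\mathcal V}$ at position $f(L)$. Its values at $L=\ell$ and $L=\ell'$ have inner product $1-d(\ell,\ell')$.

We write "$g\rightsquigarrow h$ given $O$" if $O$ determines the feature $h$ and
$$\sup_\phi\ \mathbb E\,|\langle g-h,\phi(O)\rangle|\to0,\tag{7}$$
where $\phi$ ranges over functions with $\|\phi\|\le1$. This implies $\mathbb E\|\mathbb E[g|O]-h\|\to0$.

A *tag* is a random variable with at most $N_n$ values. We say that it is *arbitrarily slow* if it can be found for any prescribed $N_n\to\infty$. Adjoining a tag to $O$ multiplies the supremum in (7) by at most $N_n$. Thus any finite set of relations (7) survives a slow enough tag.

**Lemma 1.** For any $g$ and $O$ there is an arbitrarily slow tag $\Pi$, a function of $(g,O)$, such that $g\rightsquigarrow\mathbb E[g|O,\Pi]$ given $(O,\Pi)$.

**Proof.** Start with an empty tag and write $h=\mathbb E[g|O,\Pi]$. If some $\phi$ gives a value above $\epsilon$ in (7), append the sign $\sigma$ of $\langle g-h,\phi\rangle$ to the tag. The new mean $h^+$ satisfies
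$$\epsilon<\mathbb E\,\sigma\langle h^+-h,\phi\rangle\le(\mathbb E\|h^+-h\|^2)^{1/2}.$$
So $\mathbb E\|h\|^2$ rises by more than $\epsilon^2$, and the process stops after $O(\epsilon^{-2})$ steps. Let $\epsilon\to0$ slowly. ∎

The distance condition enters only through the next lemma.

**Lemma 2.** Let $\Lambda$ determine $\Phi$, and let $O$ be any finite random variable. There are an arbitrarily slow tag $\Pi$, a function of $(\Lambda,O)$, and a feature $h$ with values in the probability simplex, such that $\Phi\rightsquigarrow h$ given $(O,\Pi)$ and $h$ is *also* determined by $(\Lambda,\Pi)$.

**Proof.** Apply Lemma 1 $s+1$ times, alternating between $O$ and $\Lambda$. Each time, include the earlier tags and take the new one slow enough to preserve the earlier relations. With $\Pi$ the combined tag, we get $h_0=\Phi,h_1,\dots,h_{s+1}$ with $h_{i-1}\rightsquigarrow h_i$ given $O_i$. Here $O_i=(O,\Pi)$ for odd $i$ and $O_i=(\Lambda,\Pi)$ for even $i$. All norms are at most 1. We write $\approx$ for equality up to a uniform $o(1)$.

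*Step 1.* There are deterministic sets $\mathcal H_i$ that contain $h_0,\dots,h_i$ with probability tending to one, and whose inner products all lie within $o(1)$ of $\Sigma$.

For $i=0$ this is the hypothesis. For the induction, discard values $o$ of $O_i$ of vanishing total probability, so that the remaining ones satisfy
$$\Pr\{h_{i-1}\in\mathcal H_{i-1}\mid o\}\ge\tfrac12,\qquad \sup_{\|\phi\|\le1}\mathbb E\big[|\langle h_{i-1}-h_i(o),\phi\rangle|\bigm|o\big]\approx0.$$
For each such $o$ and each $\phi$, some $x\in\mathcal H_{i-1}$ has $\langle h_i(o),\phi\rangle\approx\langle x,\phi\rangle$. Apply this to one or both arguments of an inner product. It shows that the vectors $h_i(o)$ may be added to $\mathcal H_{i-1}$.

*Step 2.* If $j\equiv i\pmod 2$, then $O_i$ determines $h_j$. So, with probability tending to one,
$$\langle h_{i-1},h_j\rangle\approx\langle h_i,h_j\rangle\qquad\text{for all }j\equiv i\pmod 2.\tag{8}$$
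Taking $j=i$ gives $\|h_{i-1}\|^2-\|h_i\|^2\approx\|h_{i-1}-h_i\|^2$. The $s+1$ numbers $\|h_1\|^2,\dots,\|h_{s+1}\|^2$ are therefore nonincreasing up to $o(1)$, and they lie near $\Sigma$. Hence $h_i\approx h_{i+1}$ for some $1\le i\le s$.

If $i\ge2$, then (8) gives
$$\|h_{i-1}\|^2\approx\langle h_{i-2},h_{i-1}\rangle\approx\langle h_{i-2},h_i\rangle\approx\langle h_{i-2},h_{i+1}\rangle\approx\langle h_{i-1},h_{i+1}\rangle\approx\langle h_{i-1},h_i\rangle\approx\|h_i\|^2,$$
so $h_{i-1}\approx h_i$. Descending in $i$, we reach $h_1\approx h_2$.

*Step 3.* Squared distances in $\mathcal H_{s+1}$ lie near a fixed finite set. So $\mathcal H_{s+1}$ splits into classes of diameter $o(1)$, separated by a fixed gap. With probability tending to one, $h_1$ and $h_2$ lie in the same class. Append the indicator of this event to $\Pi$. On the event, let $h$ be a fixed representative of the class; off it, let $h$ be constant. Both $(O,\Pi)$ and $(\Lambda,\Pi)$ determine $h$, and $\mathbb E\|h-h_1\|\to0$. ∎

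**A.3. An information formula**

Let $\Lambda=(L,\Pi)$, where $\Pi$ is any tag with $2^{o(n)}$ values. Let $F$ be a fresh column, independent of everything else. For a law $\pi$ on $\mathcal V$ define
$$\Gamma_Y(\pi)=H(Y)+\sum_y \pi w(y)\log \pi w(y),\qquad \pi w(y)=\sum_v\pi(v)w(v,y).$$
This function is continuous and convex. For $Z$ generated at random from $\Lambda$ alone, put
$$G_Y(Z)=\lim\mathbb E\,\Gamma_Y\big(\mathbb E[\Phi|Z](F)\big).$$

**Lemma 3.** We have $G_Y(Z)\le\bar I(Z;\mathbf{CY})+\kappa_Y$. Equality holds if $Z$ is a function of $\Lambda$ and
$$\mathbb E\,\big\|\mathbb E[\Phi|Z,\mathbf C,\mathbf Y]-\mathbb E[\Phi|Z]\big\|\to0.\tag{9}$$

**Proof.** Replacing $L$ by $\Lambda$ in the conditioning of (6) adds at most $H(\Pi)=o(n)$. Superadditivity of divergence and Pinsker's inequality then give, for uniformly bounded $\psi$,
$$\frac1n\mathbb E\sum_t\psi(\Lambda,Z,F_t,Y_t)=\mathbb E\sum_yw(F(L),y)\,\psi(\Lambda,Z,F,y)+o(1).\tag{10}$$
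Write $w_Z(f,y)=\mathbb E[w(f(L),y)|Z]$, so that $\sum_{f,y}\nu(f)w_Z(f,y)=1$. By (5),
$$\lim\frac1n\,\mathbb E\log\frac{P(\mathbf C,\mathbf Y|Z)}{\nu^n(\mathbf C)}=\bar I(Z;\mathbf{CY})+\kappa_Y-H(Y).\tag{11}$$

We use the variational inequality $D(P\|m)\ge\mathbb E_P\log\psi-\log\sum m\psi$, valid for any measure $m$. Apply it to (11) with the test function $\prod_t(w_Z(F_t,Y_t)+\epsilon)$. Using (10) and letting $\epsilon\to0$ proves the inequality. For $Z=\Lambda$, (6) shows that the left side of (11) is $\sum p\log w$, so equality holds.

Now assume (9) and put $O=(Z,\mathbf C,\mathbf Y)$. Let $\Lambda'$ be a conditionally independent copy of $\Lambda$ given $O$. Then
$$I(\Lambda;\mathbf{CY}|Z)=H(\Lambda'|Z)-H(\Lambda'|O)\ge I(\Lambda';\mathbf{CY}|\Lambda)=\mathbb E\,D(P_{\mathbf{CY}|\Lambda\Lambda'}\|\nu_L^n)-o(n).$$
Apply the variational inequality with the $n$-fold product of
$$\psi(f,y)=\frac{w(f(L'),y)+\epsilon}{w_Z(f,y)+\epsilon}.$$
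The pair $(\Lambda',O)$ has the law of $(\Lambda,O)$. So, by (10), the first term divided by $n$ tends to $G_Y(\Lambda)-G_Y(Z)+O(\epsilon)$. By Jensen's inequality and conditional independence, the subtracted term divided by $n$ is at most
$$\log\mathbb E\sum_{f,y}\nu(f)\,w_O\,\frac{w_O+\epsilon}{w_Z+\epsilon},$$
which tends to 0 by (9). Thus $\bar I(\Lambda;\mathbf{CY}|Z)\ge G_Y(\Lambda)-G_Y(Z)$. Subtracting this from the equality for $\Lambda$ gives the reverse inequality for $Z$. ∎

**A.4. The single-letter limit**

Fix a finite list of functions of $\Lambda$, called *parts*. We close the list under forming tuples and include the empty tuple. Every part is understood to contain the current tag.

We build a countable family $\mathcal G$ of real features determined by $\Lambda$, with three properties.

- It contains 1 and the coordinates $\Phi_v$.
- It is closed under products and rational linear combinations.
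- For each $g\in\mathcal G$ and each part $A$, it contains a feature $E_Ag$ with $g\rightsquigarrow E_Ag$ given $A$.

To do so, meet these countably many requirements one at a time using Lemma 1. Take each new tag slow enough to preserve all earlier relations, including any already obtained from Lemma 2. At block length $n$, use the first $i(n)$ stages. Here $i(n)\to\infty$ so slowly that the errors of these relations and $n^{-1}\log|\Pi|$ are at most $1/i(n)$. This fixes the final tag.

Along a subsequence, the joint law of $(g(F))_{g\in\mathcal G}$ converges to a law $\mathbb Q$. On the limit space, $\Phi$ defines a letter $V\sim q$. Let $\mathcal G_A$ be the members of $\mathcal G$ determined by $A$ for large $n$, and let $[A]$ be the σ-field that they generate.

The family $\mathcal G_A$ is an algebra of bounded variables, so it is dense in $L^2([A])$. By (7), $g-E_Ag$ is orthogonal to it. Hence $E_A$ becomes conditional expectation on $[A]$ under $\mathbb Q$.

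Let $\mathbb P$ have density $p(V)/q(V)$ with respect to $\mathbb Q$, and produce the channel inputs and outputs from $V$. *All single-letter informations below are taken under $\mathbb P$.* For a σ-field $\mathcal B$, let $D(\mathcal B)$ be the divergence of $\mathbb P$ from $\mathbb Q$ on $\mathcal B$. Direct substitution gives
$$G_Y(\mathcal B):=\mathbb E_{\mathbb Q}\Gamma_Y(\mathbb E_{\mathbb Q}[\Phi|\mathcal B])=D(\mathcal B)+I(\mathcal B;Y).\tag{12}$$
Both $D$ and $G_Y$ increase with $\mathcal B$, and $G_Y([A])=G_Y(A)$. Lemma 3 with constant $Y$ gives
$$D([A])\le\bar H(A)-\bar H(A|\mathbf C).\tag{13}$$

If $\mathcal B_1,\mathcal B_2\supseteq\mathcal W$ are independent given $\mathcal W$ under $\mathbb Q$, the chain rule gives
$$I(\mathcal B_1;\mathcal B_2|\mathcal W)=D(\mathcal B_1\vee\mathcal B_2)+D(\mathcal W)-D(\mathcal B_1)-D(\mathcal B_2).\tag{14}$$

The last lemma supplies such a $\mathcal W$, at no greater cost than the mutual information of the parts.

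**Lemma 4.** For parts $A,B$, let $\mathcal W=\mathcal W(A,B)\subseteq[B]$ be generated by $E_B\mathcal G_A$. Then $[A]$ and $[B]$ are independent given $\mathcal W$ under $\mathbb Q$. For every part $J$,
$$G_Y([J]\vee\mathcal W)\le\bar H(J)+\bar I(A;B)+\kappa_Y.\tag{15}$$
If $J=A$, the term $\bar I(A;B)$ may be omitted.

**Proof.** For $g\in\mathcal G_A$, the conditional expectation of $g$ on $[B]$ is $\mathcal W$-measurable. This is the asserted independence. To prove (15), fix $\epsilon>0$.

*Step 1: a polynomial test function.* Let $\Xi$ be the set of $\xi\in\mathbb R^{\mathcal V}$ with $\pi\cdot\xi\le\Gamma_Y(\pi)$ for every law $\pi$. Finitely many of these linear functions approximate $\Gamma_Y$ from below within $\epsilon$. So there is a bounded $([J]\vee\mathcal W)$-measurable $\xi$ with values in $\Xi$ and
$$\mathbb E_{\mathbb Q}\,\Phi\cdot\xi\ge G_Y([J]\vee\mathcal W)-\epsilon.$$
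Approximate $\xi$ within $\epsilon/2$ in $L^1$ by a vector whose coordinates are finite sums of monomials
$$c\prod_{i=1}^kE_Bg_i,\qquad c\in\mathcal G_J,\quad g_i\in\mathcal G_A.$$
Padding with $g_i=1$ makes the degree $k$ the same in all monomials. This fixes $k$.

*Step 2: cheap observations.* Extend $A,B$ to a Markov chain $A,B,A_1,B_1,A_2,\dots$ in which each adjacent pair has the joint law of $A$ and $B$. Data processing gives
$$I(B;A_d)\ge I(A;A_d)\ge I(B;A_{d+1}).$$
Also $I(\Lambda;A_d|A)=I(B;A_d)-I(A;A_d)$. These differences sum over $d$ to at most $H(B)=O(n)$. So we can fix $d$ with $\bar I(\Lambda;A_d|A)\le\epsilon/k$.

Run $k$ such chains independently from $B$, and let $Z=(Z_1,\dots,Z_k)$ be their states $A_d$. Then $\bar I(\Lambda;Z|A)\le\epsilon$ and $I(A;Z)\le I(A;B)$. Hence $O=(J,Z)$ satisfies
$$\bar I(\Lambda;O)\le\bar H(J)+\bar I(A;B)+\epsilon,\tag{16}$$
and the middle term is not needed when $J=A$.

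*Step 3: the same degree suffices.* Put $T=(E_BE_A)^{d-1}E_B$. The operator $E_B:L^2([A])\to L^2([B])$ has adjoint $E_A$. So $T$ and $E_B$ have the same closed range, because their adjoints have the same kernel.

Replace the factors $E_Bg_i$, one at a time, by good enough $L^2$ approximations from $T\mathcal G_A$. At each replacement the other factors are bounded. We obtain $\zeta$ with $\mathbb E_{\mathbb Q}|\zeta-\xi|\le\epsilon$, whose coordinates are finite sums of monomials $c\prod_{i=1}^kTg_i$.

*Step 4: comparison.* Return to finite $n$ and apply Lemma 2 to $(\Lambda,O)$. It gives a new tag $\Pi'$ and a feature $h$. Write $g[a]$ for the value of a feature at the state $a$. Since $O$ determines $c\prod_ig_i[Z_i]$,
$$\mathbb E\Big\langle\Phi_v-h_v,\ c\prod_ig_i[Z_i]\Big\rangle\to0.$$

Now walk each chain backwards. Replace $g_i[A_d]$ by $(E_Bg_i)[B_{d-1}]$, then by $(E_AE_Bg_i)[A_{d-1}]$, and so on down to $(Tg_i)[B]$. One replacement changes the expectation by $\mathbb E\langle g-g',\phi\rangle$. Here $g\rightsquigarrow g'$ is a relation built into $\mathcal G$, and $\phi$ is the product of the other factors, including $\Phi_v-h_v$.

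The feature $h$ is determined by $(\Lambda,\Pi')$. So, with any fixed value substituted for $\Pi'$, $\phi$ depends only on $\Lambda$ and the other chains. These are independent of the later state of the step given the earlier one. The change is therefore at most a constant times $|\Pi'|$ times the error in (7).

Only finitely many relations are used. For slow enough $\Pi'$ we obtain $\mathbb E\langle\Phi-h,\zeta\rangle\to0$.

Finally, $h\cdot\zeta\le\Gamma_Y(h)+\operatorname{dist}(\zeta,\Xi)$ pointwise. Taking limits gives
$$G_Y([J]\vee\mathcal W)\le G_Y(O,\Pi')+3\epsilon.$$
The pair $(O,\Pi')$ is generated from $\Lambda$ alone. By Lemma 3 and data processing, $G_Y(O,\Pi')\le\bar I(\Lambda;O)+\kappa_Y$. Use (16) and let $\epsilon\to0$. ∎

## APPENDIX B

**Proof of Theorem 3**

If the success probability does not decay exponentially, Appendix A applies. We show that $(R_1,R_2)\in\mathcal R$. We abbreviate $G_{Y_j}$ and $\kappa_{Y_j}$ to $G_j$ and $\kappa_j$.

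**The parts.** Apply Lemma 2 in turn to the observations $(M_1,\mathbf C)$, $(\mathbf Y_1,\mathbf C)$ and $(\mathbf Y_2,\mathbf C)$. Call the resulting features $h^0,h^1,h^2$, and put
$$K_0=(M_1,h^0),\qquad K_1=(K_0,h^1),\qquad K_2=(M_2,h^2).$$
Given the tag, each is a function both of $L$ and of its observation. Build the limit space with these parts.

Condition (9) holds for $K_j$ with $Y=Y_j$. It also holds for $K_0$ with $Y$ constant and with $Y=X_1$. Lemma 3 and (5) give
$$G_j([K_j])=\bar H(K_j)+\kappa_j,\qquad D([K_0])=\bar H(K_0)-R_1,\tag{17}$$
and $G_{X_1}([K_0])=\bar H(K_0)-R_1+H(X_1)$. By (12), the last two equations show that $[K_0]$ determines $X_1$ under $\mathbb P$.

**The auxiliaries.** Put
$$\mathcal W_1=\mathcal W(K_0,K_2),\qquad \mathcal W_2=\mathcal W(K_1,K_2),$$
$$\mathcal U_0=[K_0]\vee\mathcal W_1,\qquad \mathcal U_1=[K_1]\vee\mathcal W_2,\qquad \mathcal U_2=[K_2].$$
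Then $\mathcal W_1\subseteq\mathcal W_2\subseteq\mathcal U_2$ and $\mathcal U_0\subseteq\mathcal U_1$. Lemma 4 gives
$$G_j(\mathcal W_1)\le\bar I(K_0;K_2)+\kappa_j,\qquad G_j(\mathcal W_2)\le\bar I(K_1;K_2)+\kappa_j,\qquad G_1(\mathcal U_0)\le\bar H(K_0)+\kappa_1.$$
By (13) and (5),
$$D([K_1])\le\bar H(K_1)-R_1,\qquad D(\mathcal U_i\vee\mathcal U_2)\le\bar H(K_iK_2)-R_1-R_2\quad(i=0,1).$$

Combine these bounds with (12), (14) and (17). For $j=1,2$,
$$\begin{aligned}
&I(\mathcal U_1;Y_1)+I(\mathcal U_2;Y_2)-I(\mathcal W_2;Y_j)-I(\mathcal U_1;\mathcal U_2|\mathcal W_2)\\
&\quad=G_1(\mathcal U_1)+G_2(\mathcal U_2)-G_j(\mathcal W_2)-D(\mathcal U_1\vee\mathcal U_2)\ \ge\ R_1+R_2+\kappa_1+\kappa_2-\kappa_j,
\end{aligned}\tag{18}$$
$$\begin{aligned}
&I(\mathcal U_2;Y_2)-I(\mathcal W_1;Y_j)-I(\mathcal U_0;\mathcal U_2|\mathcal W_1)\\
&\quad=G_2(\mathcal U_2)-G_j(\mathcal W_1)+D(\mathcal U_0)-D(\mathcal U_0\vee\mathcal U_2)\ \ge\ R_2+\kappa_2-\kappa_j.
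\end{aligned}\tag{19}$$
We also get
$$I(\mathcal U_0;Y_1)\le R_1+\kappa_1\le I([K_1];Y_1)\le I(\mathcal U_1;Y_1).\tag{20}$$

Since $\mathcal U_0$ determines $(\mathcal W_1,X_1)$ and $\kappa_j\ge0$, the six inequalities follow.

- (20) gives (4-1).
- (19) with $j=2$ gives (4-2).
- (18) with $j=2$, less the first inequality of (20), gives (4-3).
- (18) with $j=2$ and $j=1$ gives (4-4) and (4-5).
- (18) with $j=2$, added to (19) with $j=1$, gives (4-6).

**Finite alphabets.** First take fine finite quantizations $\tilde U_j$ of $\mathcal U_j$, with $\tilde U_1$ containing $X_1$. Then take fine enough nested finite quantizations $W_1,W_2$ of $\mathcal W_1,\mathcal W_2$, and put $U_j=(\tilde U_j,W_2)$. By martingale convergence,
$$I(U_1;U_2|W_2)\to I(\tilde U_1;\tilde U_2|\mathcal W_2)\le I(\mathcal U_1;\mathcal U_2|\mathcal W_2).$$
Every other term of (4) is a difference of conditional entropies of finite variables, so it converges as well.

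Thus (4) holds with arbitrarily small error, which suffices when both rates are positive. If one rate is zero, (4-1) or (4-2) bounds the other by $I(X_1X_2;Y_1)$ or $I(X_2;Y_2|X_1)$. Such single-user points lie in $\mathcal R$. ∎

## APPENDIX C

**Proof of Theorem 4**

**The inclusion $\mathcal R_{RTD}\subseteq\mathcal R$.** Note that $\beta+\iota=I(U_2;X_1|W_1)$. The six bounds of (4) follow, in order, by combining the lines of (3) numbered
$$\{3\},\quad\{1,9\},\quad\{2,6,10\},\quad\{2,3,10\},\quad\{2,5,8\},\quad\{1,2,4,8,10\}.$$

**The inclusion $\mathcal R\subseteq\mathcal R_{RTD}$.** The region $\mathcal R_{RTD}$ is closed under lowering rates. It is convex, since a time-sharing variable can be adjoined to $W_1$. Let $(R_1,R_2)$ satisfy (4), and put $R=R_1+R_2$ and $a=I(U_1;Y_1)$.

The point $P_1=(\min(a,R),(R-a)^+)$ lies in $\mathcal R_{RTD}$. If $R\le a$, it is a single-user point. Otherwise replace $W_1$ by $W_2$ and take
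$$T_1=I(W_2;Y_1),\qquad S_{1a}=I(X_1;Y_1|W_2),\qquad S_{1b}=I(U_1;Y_1|W_2X_1),$$
with $T_2=S_1'=0$, $S_2'=\mu$ and $S_2=R-a$. Then (3) follows from (4-4) and (4-5).

Return to the original auxiliaries. We make three quantities nonnegative, in the following order, while preserving (4-2)–(4-6).

1. If $\sigma:=I(U_2;Y_2|W_2)-\iota<0$, replace $U_2$ by $W_2$. No bound decreases.
2. If $\eta:=I(U_1;Y_1|W_2X_1)-\mu+\iota<0$, replace $U_1$ by $(W_2,X_1)$. Bounds (4-3)–(4-6) rise by $-\eta$.
3. If $I(W_2;Y_2|W_1)-\beta<0$, replace $W_1$ by $W_2$. Bound (4-2) rises to $\sigma$, bound (4-3) becomes $\sigma+\eta$, and (4-6) becomes the sum of (4-2) and (4-5).

Suppose that $R_2\ge\sigma$. Take
$$S_2=\sigma,\qquad T_2=R_2-\sigma,\qquad S_2'=\iota,\qquad S_1'=\mu-\iota,\qquad S_{1b}=0.$$
Lines 1, 2, 7 and 10 of (3) hold by construction. Lines 3, 6 and 9 are (4-4), (4-3) and (4-2). The remaining lines read
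$$T_1\le I(U_2;Y_2)-\beta-\iota-R_2,$$
$$S_{1a}\le\min\{I(U_1;Y_1|W_1)+\gamma-R_2,\ \ I(U_1;Y_1|W_2)+\beta+\iota-\mu\}.$$
Both right sides are nonnegative, by (4-2), (4-3) and $\eta\ge0$. Their sum is at least $R_1$, by (4-6) and (4-5). So $R_1$ can be split as required.

Suppose that $R_2<\sigma$. With $W_1$ replaced by $W_2$, the preceding case applies to $((R-\sigma)^+,\sigma)$. So $P_2=((R-\sigma)^+,\min(\sigma,R))$ lies in $\mathcal R_{RTD}$. The given pair lies on the segment from $P_1$ to $P_2$.

**Achievability.** The scheme of [6] has finitely many layers, with generation law
$$q=p(w_1x_1)\,p(w_2|w_1)\,p(u_1|w_2x_1)\,p(u_2|w_2)\,p(x_2|u_1u_2).$$
Thus $D(p\|q)=\beta+\mu$. We can always lower $S_1'+S_2'$ to $\mu$, and then the total bin rate $\beta+S_1'+S_2'$ equals $D(p\|q)$. Letting the usual slack parameters tend to zero slowly gives a finite-distance scheme. Theorem 3 gives the converse. ∎

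## APPENDIX D

**Proof of Theorem 5**

The HK scheme is finite-distance, with $p=q$. For the converse we again work in the setting of Appendix A.

We have $\Phi=\Phi^1\otimes\Phi^2$, where $\Phi^k$ depends only on $L_k$. Holding the other index fixed in (1) shows that $\Phi^k$ satisfies the distance condition.

For $\{j,k\}=\{1,2\}$, apply Lemma 2 to $\Phi^k$, $L_k$ and the observation $(\mathbf Y_j,\mathbf C)$. Let $B_k$ be the resulting feature, and take $L_1,L_2,B_1,B_2$ as parts.

The bin sizes give $\bar H(L_j)\le R_j+D_j$. By (13), $\bar H(L_1L_2)\ge R_1+R_2+D_1+D_2$. Therefore
$$\bar H(L_j)=R_j+D_j,\qquad \bar I(L_1;L_2)=0.$$

Receiver $j$ knows $L_j$, so its conditional mean of $\Phi$ is asymptotically the product of $\Phi^j$ and $B_k$. Thus (9) holds for the part $(L_j,B_k)$, and the limiting mean is $([L_j]\vee[B_k])$-measurable. Lemma 3 gives
$$G_j([L_j]\vee[B_k])=R_j+D_j+\bar H(B_k)+\kappa_j.\tag{21}$$

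Put $\mathcal Q=\mathcal W(L_1,L_2)$. For every part $J$, Lemma 4 gives
$$G_Y([J]\vee\mathcal Q)\le\bar H(J)+\kappa_Y.\tag{22}$$
In particular $D(\mathcal Q)=0$. Also $D([L_j]\vee\mathcal Q)\ge D_j$, while no σ-field has divergence above $D_1+D_2$. By (14),
$$I([L_1];[L_2]|\mathcal Q)=0,\qquad D([L_j]\vee\mathcal Q)=D_j.$$
Applying (14) again, $D(\,\cdot\vee\mathcal Q)$ is additive over a sub-σ-field of $[L_1]$ and one of $[L_2]$.

Let $Q$ and $W_j$ represent $\mathcal Q$ and $[B_j]$, and put $T_j=\bar H(B_j)-D([B_j]\vee\mathcal Q)$. The pairs $(W_1,X_1)$ and $(W_2,X_2)$ are independent given $Q$. From (12), (21) and (22),
$$I(X_jW_kQ;Y_j)\ge R_j+T_k+\kappa_j,$$
$$I\big((W_i)_{i\in\mathcal I},Q;Y_j\big)\le\sum_{i\in\mathcal I}T_i+\kappa_j\qquad(\mathcal I\subseteq\{1,2\}).$$
Subtracting gives
$$R_j-T_j\le a_j,\qquad R_j\le d_j,\qquad R_j-T_j+T_k\le e_j,\qquad R_j+T_k\le g_j.$$
Sums of these inequalities give (2).

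Quantizing $W_1,W_2$ preserves the conditional independence and changes the bounds arbitrarily little. Carathéodory's theorem then makes $Q$ finite. A zero rate is handled as in Appendix B. ∎

## APPENDIX E

**Proof of Theorem 6**

**The channel.** Work over $\mathbb F_2$, let $r$ be large, and put $\delta=r^{-3/4}$. The input $X_1=(\mathsf A,K)$ consists of a $2r\times4r$ matrix and a vector in $\mathbb F_2^{2r}$. The input $X_2$ lies in $\mathbb F_2^{4r}$. The outputs are
$$Y_1=(K+\mathsf AX_2,\ \tilde{\mathsf A}),\qquad Y_2=(\mathsf B,\ \mathsf BX_2).$$
Here $\tilde{\mathsf A}$ equals $\mathsf A$ with probability $\delta$ and is erased otherwise. The matrix $\mathsf B$ is uniform of size $r\times4r$ and is drawn afresh at each use. Put $R_0=2r+8\delta r^2$.

**The scheme.** Let $4$ divide $n$. For labels $i\le n/4$, fix tables of rank-$2r$ matrices $\mathsf a(m_1,i)$ and of vectors $x(m_2,i)$. A column draws, independently and uniformly, a label $i$, an invertible $4r\times4r$ matrix $\mathsf T$, a vector $z$, and vectors $K(m_1)$. Its letters are
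$$X_1=(\mathsf a(m_1,i)\mathsf T^{-1},\ K(m_1)),\qquad X_2=\mathsf Tx(m_2,i)+z.$$
For fixed tables the columns are i.i.d., and every message pair has the same product letter law. So this is an IC scheme with $p=q$.

To find good tables, draw their entries independently and uniformly. Condition on the labels and on all $\mathsf T$ and $z$. The letters with a common label form independent blocks, whose sizes $k$ are asymptotically Poisson with mean 4.

For a block of size $k\ge1$, the interference at $RX_1$ has only $2r$ bits of entropy. The mutual informations between each sender and its own receiver therefore satisfy
$$I_1\ge2r(k-1)+(1-(1-\delta)^k)(8r^2-1),\qquad I_2\ge r\min(k,4)-1.$$
The second is a bound on the expected rank of a uniform $kr\times4r$ matrix. Hence
$$I_1+I_2\ge kR_0+r(\min(k,4)-2)-O(k^2\sqrt r).$$
Also $\mathbb E\min(k,4)=4-\frac12\mathbb E|k-4|\ge3$. By the usual random coding argument, with interference treated as noise, there are fixed tables that achieve a sum rate of at least
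$$R_0+r/4-O(\sqrt r).\tag{23}$$

**An inequality.** Let $(U,\mathsf A,X)$ have any joint law, independent of $\mathsf B$, and put $Z=(\mathsf A,\mathsf AX)$. We claim that
$$I(U;\mathsf B,\mathsf BX)\le I(U;Z)+\tfrac2r\big(8r^2-H(\mathsf A)\big)+O(\log r).\tag{24}$$

Put $\alpha=-\log P(X)$, $\alpha'=-\log P(X|U)$ and $J=\lceil\alpha\rceil$. At most $2^d$ points have $J=d$. Since $\mathbb EJ\le4r+1$, both $H(J)$ and $\mathbb E\log(J+2)$ are $O(\log r)$. We have
$$H(\mathsf BX|\mathsf B)\le\mathbb E\min(J,r)+H(J).$$
Distinct points collide under $\mathsf B$ with probability $2^{-r}$, so Jensen's inequality gives
$$H(\mathsf BX|\mathsf B,U)\ge-\mathbb E\log(2^{-\alpha'}+2^{-r})\ge\mathbb E\min(\alpha',r)-1.$$
Therefore
$$I(U;\mathsf B,\mathsf BX)\le\mathbb E(\min(J,r)-\alpha')^++O(\log r).\tag{25}$$

Let $\tau(\mathsf a)$ be the least integer $t\ge0$ such that, for all $d$, each fibre of $\mathsf a$ has at most $2^{(d-r)^++t}$ points with $J=d$.

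Suppose that $\tau(\mathsf a)>t\ge1$. Then, for some $d<5r$, a fibre has more than $2^j$ such points, where $j=(d-r)^++t$. These points contain at least $2^{(j-1)t}$ ordered affinely independent $(t+1)$-tuples. For a uniform matrix, the expected number of such tuples lying in a common fibre is at most $2^{4r+dt-2rt}$.

For a uniform matrix, Markov's inequality thus gives $\Pr\{\tau>t\}\le5r\,2^{4r-rt}$, and so $\mathbb E\,2^{r\tau/2}\le2^{5r}$ for large $r$. For the actual law of $\mathsf A$, the variational inequality gives
$$\mathbb E\,\tau(\mathsf A)\le\tfrac2r\big(8r^2-H(\mathsf A)\big)+10.\tag{26}$$

Put $c=(J-r)^++\tau(\mathsf A)+2\log(J+2)$. The sum of $2^{-c}$ over any fibre is at most 1. With $\lambda=\log[P(U|Z)/P(U)]$, we have $\mathbb E\,2^{-\lambda}\le1$ and
$$\mathbb E\,2^{\alpha-\alpha'-c-\lambda}\le\sum_zP(z)\sum_{x\text{ in the fibre }z}2^{-c}\sum_uP(u|x)\le1.$$
Adding these two bounds and applying Jensen's inequality gives
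$$I(U;Z)\ge\mathbb E(\alpha-\alpha'-c)^+-1.$$
Finally, $\alpha-c\ge\min(J,r)-\tau(\mathsf A)-2\log(J+2)-1$. With (25) and (26), this proves (24).

**The RTD sum rate.** Put $\theta=2/(\delta r)=2r^{-1/4}$. Averaging (4-4) and (4-5) with weights $1-\theta$ and $\theta$ gives
$$R_1+R_2\le I(U_1;Y_1)-\theta I(W_2;Y_1)+\theta I(W_2;Y_2)+\gamma.$$
Since $U_1$ determines $X_1$,
$$I(U_1;Y_1)\le2r+\delta H(\mathsf A)-H(\mathsf AX_2|U_1).$$
Moreover $I(W_2;Y_1)\ge\delta I(W_2;\mathsf A)$, $I(W_2;Y_2)\le r$, and
$$H(\mathsf AX_2|U_1)+I(U_1;U_2|W_2)\ge I(U_2;\mathsf A,\mathsf AX_2|W_2).$$
Apply (24) given each value of $W_2$, with $U=U_2$ and $X=X_2$. We get
$$\begin{aligned}
R_1+R_2&\le2r+\delta H(\mathsf A)-\theta\delta I(W_2;\mathsf A)+\theta\delta\big(8r^2-H(\mathsf A|W_2)\big)+\theta r+O(\log r)\\
&\le R_0+2r^{3/4}+O(\log r).
\end{aligned}$$
By (23), the scheme exceeds this by $r/4-O(r^{3/4})$, which is unbounded. Lastly, $\mathcal R_{HK}\subseteq\mathcal R_{RTD}$ by Theorem 4, since the HK scheme is finite-distance. ∎
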